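# Posterior Consistency and Optimal Sample Size for Partial Orders from Rank Data with Unknown Mallows Noise

Claude

*Autonomous unpublished manuscript*

**Abstract.** Rank lists constrained by a hierarchy can be modelled as random linear extensions of an unknown partial order. Jiang and Nicholls (2024) proved that the posterior is consistent when lists are recorded without error and every pair of actors appears together infinitely often. We prove consistency under the same condition when lists carry Mallows noise of unknown dispersion, and we determine how many lists are needed. The central result is that bounded Mallows noise shrinks the squared Hellinger distance between any two partial order models by at most a constant factor, independent of the orders and of the number $n$ of actors. It follows that $\Theta\big(\binom{n}{\lfloor n/2\rfloor}\log(1/\alpha)\big)$ complete lists are necessary and sufficient to recover an arbitrary partial order with probability $1-\alpha$, with or without noise. We also give matching bounds for incomplete lists and finite-sample bounds for the posterior.

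*Keywords:* Partial Order, Ranking, Mallows Model, Posterior Consistency, Sample Complexity

## 1. Introduction

Recovery of a total order from noisy lists is well understood. In the model of Mallows (1957) at fixed dispersion, a number of lists logarithmic in the number of actors recovers the central ranking (Caragiannis et al., 2013). Fotakis et al. (2021) treat lists formed on subsets of the actors. Zagier (1992) shows that the Mallows kernel is invertible, so mixtures with a common known dispersion are identifiable. Liu and Moitra (2018) and Mao and Wu (2022) build on this to learn mixtures with a fixed number of components.

When the parameter is a partial order, the data are modelled as its linear extensions. Mannila and Meek (2000) take this approach for a subclass of partial orders, and Nicholls and Muir Watt (2011) and Nicholls et al. (2025) give Bayesian inference over all of them. Jiang and Nicholls (2024) add ties to the prior and Mallows noise to the observation model. Later work gives a more tractable likelihood, a differentiable relaxation and hierarchical models (Li et al., 2026a,b,c). Li et al. (2026a) also examine experimentally how recovery depends on seeing incomparable pairs in both orders.

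The closest result to ours is Proposition 5 of Jiang and Nicholls (2024). For noise-free lists and a prior without ties, it says that the posterior concentrates on the true order if every pair of actors belongs to a group observed infinitely often. It gives no rate and does not cover the noisy models which they fit. (An unproved Mallows version for complete lists appears as a comment in their source file.) We know of no later consistency theorem or optimal sample-size bound for this model.

We improve their proposition in three ways. First, we allow Mallows noise with unknown dispersion, under the priors used in their application. Second, we bound the error at every sample size, with an exponent within a constant factor of the noise-free one. Third, we find the number of lists needed for exact recovery, up to a constant depending only on an upper bound for the noise.

Section 2 sets out the models and gives the inequality on which the results rest. Section 3 gives the consequences for inference. Proofs are in the appendices.

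### 1.1. Motivation

Mallows noise can erase almost all the difference between two distributions on lists. The uniform distributions on even and odd permutations are at total variation distance one. After noise their distance is $\Psi_n(-q)/\Psi_n(q)$, in the notation of (2) below, and this is exponentially small in $n$. Invertibility of the kernel therefore cannot by itself give bounds which are uniform in $n$.

Results for mixtures with few components do not apply either, since a partial order contributes a component for every linear extension. There is a further difficulty when the dispersion is unknown, as a reversed pair may be explained by incomparability or by heavier noise. We show that, for partial order models, these effects together cost only a constant factor.

### 1.2. Partial orders

Let $\mathcal H_{[n]}$ be the set of strict partial orders on $[n]$. We identify $h$ with the set of pairs $(a,b)$ such that $a\succ_h b$. Write $\max(h)$ for its maximal elements and $\mathcal L[h]$ for its linear extensions, with higher actors listed first. The restrictions of $h$ and of a list $l$ to a set $o$ are $h[o]$ and $l[o]$.

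A set $D$ is an *upper set* of $h$ if $b\in D$ and $a\succ_h b$ imply $a\in D$. Every initial segment of a linear extension is an upper set. If $D$ is an upper set, then any extension of $h[D]$ followed by any extension of $h[D^c]$ lies in $\mathcal L[h]$.

Let $U_h$ be uniform on $\mathcal L[h]$. We measure the difference between two orders by the total variation distance between their noise-free models,
$$\delta(h,h')=\mathrm{TV}(U_h,U_{h'})=\max\{U_h(l\notin\mathcal L[h']),\ U_{h'}(l\notin\mathcal L[h])\}.\tag{1}$$
This is positive when $h\ne h'$. The squared Hellinger distance is
$$d_H^2(P,P')=1-\sum_y\sqrt{P(y)P'(y)}=\tfrac12\sum_y\big(\sqrt{P(y)}-\sqrt{P'(y)}\big)^2\le \mathrm{TV}(P,P').$$
We write $B_m=\binom{m}{\lfloor m/2\rfloor}$.

## 2. Prior and Observation Models

### 2.1. The Mallows Model

Let $d(l,y)$ be the Kendall-tau distance, the number of pairs ordered differently by $l$ and $y$. We write the dispersion $\theta$ as $q=e^{-\theta}$. For lists of $m$ actors,
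$$M_q(y|l)=\frac{q^{d(l,y)}}{\Psi_m(q)},\qquad \Psi_m=\prod_{i=1}^m\psi_i,\qquad \psi_i=1+q+\dots+q^{i-1},\tag{2}$$
with $0^0=1$. The observation model is
$$P_{h,q}(y)=\sum_l U_h(l)M_q(y|l).$$
It is noise-free at $q=0$ and uniform at $q=1$.

A *design* is a fixed sequence of groups $o_1,\dots,o_N\subseteq[n]$, each with at least two actors. The data $\mathbf y_{1:N}$ are independent lists, the $i$-th drawn from $P_{h^\dagger[o_i],q^\dagger}$. Here $h^\dagger$ and $q^\dagger$ are the true values.

### 2.2. Priors

We take independent priors $\pi$ on $\mathcal H_{[n]}$ and $\pi_q$ on $[0,1)$. The likelihood of Jiang and Nicholls (2024) treats tied actors as incomparable. For a prior with ties, $h$ therefore denotes the order left when ties are erased, and statements about $h$ refer to its tie class.

Their $(K,n,\rho)$ prior intersects the column rankings of a Gaussian $n\times K$ matrix. Every choice of rankings has positive probability, so $\pi(h)>0$ whenever $K$ is at least the dimension of $h$. Their $(PDP,\rho)$ prior gives positive mass to every $K$ and to the partition without ties, so it has $\pi(h)>0$ for all $h$. Their Gamma prior for $\theta$ gives positive mass to every neighbourhood of every $q\in[0,1)$.

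### 2.3. Separation of partial orders under noise

Fix $\bar q\in[0,1)$ and set
$$\kappa=\prod_{i\ge1}(1-\bar q^{\,i}),\qquad c=(\kappa/2)^{28},\qquad \eta=\kappa^6/8,\qquad \Lambda=\lceil1/\eta\rceil .$$
For an interval $J$, let $\mathcal M(h,J)$ be the set of mixtures of $P_{h,q}$ over $q\in J$.

**Proposition 1** (Separation). *For every $n$, all $h,h'\in\mathcal H_{[n]}$ and all $q,q'\in[0,\bar q]$,*
$$d_H^2(P_{h,q},P_{h',q'})\ \ge\ c\,\delta(h,h').\tag{3}$$
*The same bound holds between any $P\in\mathcal M(h,J)$ and $P'\in\mathcal M(h',J')$, where $J,J'\subseteq[0,\bar q]$ are intervals of length at most $\eta$. No constant greater than $\kappa/2$ can replace $c$ in (3).*

Proof: see Appendix B, which uses Appendix A.

Noise cannot increase Hellinger distance, so at a common dispersion
$$c\,\delta(h,h')\le d_H^2(P_{h,q},P_{h',q})\le d_H^2(U_h,U_{h'})\le\delta(h,h').$$
Pensia et al. (2022) call bounds of this kind reverse data processing inequalities. In their setting the channel is chosen to suit the two distributions, whereas here it is fixed.

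With $\bar q=e^{-\theta}$ we have $\log(1/\kappa)\sim\pi^2/(6\theta)$ as $\theta\to0$. The best constant in (3) is therefore $\exp(-\Theta(1/\theta))$.

## 3. Bayesian Inference

### 3.1. Asymptotic posterior distributions with unknown noise

The first result needs no upper bound $\bar q$ on the noise. Groups may be observed at arbitrarily different rates.

**Proposition 2** (Consistency). *Let $o_1,o_2,\dots$ take values in a family $\mathcal O$ of groups, each occurring infinitely often. Suppose $\pi(h^\dagger)>0$, and that $\pi_q$ gives positive mass to every neighbourhood of $q^\dagger\in[0,1)$. Let*
$$\mathcal E=\{h:\ h[o]=h^\dagger[o]\text{ for all }o\in\mathcal O\}.$$
*Then, almost surely, for every $h$,*
$$\pi(h|\mathbf y_{1:N})\longrightarrow \pi(h)\mathbf 1_{h\in\mathcal E}/\pi(\mathcal E).$$
*In particular, $\pi(h^\dagger|\mathbf y_{1:N})\to1$ if every pair of actors lies in some $o\in\mathcal O$. If some $h^\dagger[o]$, $o\in\mathcal O$, has at least one relation, then the posterior for $q$ almost surely concentrates at $q^\dagger$.*

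Proof: see Appendix C.

Taking $q^\dagger=0$ and $\pi_q$ a point mass at zero recovers Proposition 5 of Jiang and Nicholls (2024). Their counter-example, the empty order, shows that the condition on pairs is still necessary if every $h^\dagger$ is to be recovered. Proposition 2 also covers their $(PDP,\rho)\backslash M$ model, including the case where it is fitted to noise-free data.

### 3.2. Posterior distributions in finite samples

From here on we assume $q^\dagger\le\bar q$ and $\pi_q([0,\bar q])=1$. For any design let $T=\sum_i|o_i|$ and
$$\Delta(h,h')=\sum_{i=1}^N\delta(h[o_i],h'[o_i]),\qquad W=\int_{[q^\dagger,\bar q]}\Big(\frac{1-q}{1-q^\dagger}\Big)^{T}\pi_q(dq).$$
If the dispersion is known then $W=1$. If $\pi_q$ has density at least $\beta$ on $[0,\bar q]$ then $W\ge\beta(\bar q-q^\dagger)/(T+1)$.

**Proposition 3** (Error bounds). *The following hold for every $n$ and every design.*

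1. *If $W\pi(h^\dagger)>0$ then, for every $h$,*
$$\mathbb E\,\pi(h|\mathbf y_{1:N})\le\Lambda\sqrt{\frac{\pi(h)}{W\pi(h^\dagger)}}\ e^{-c\Delta(h,h^\dagger)}.$$
2. *There is a possibly randomised estimator $\hat h$ such that, for all $h^\dagger$ and all $q^\dagger\le\bar q$,*
$$\Pr(\hat h\ne h^\dagger)\le\Lambda\sum_{h\ne h^\dagger}e^{-c\Delta(h,h^\dagger)}.$$
3. *At any known $q$, including $q=0$, the two error probabilities of any test of $h$ against $h'$ sum to at least $\prod_i\big(1-\delta(h[o_i],h'[o_i])\big)$.*

Proof: see Appendix D.

The product in part 3 is at least $4^{-\Delta(h,h')}$ when each term of $\Delta$ is at most $1/2$. For all such pairs of orders, the exponent $c\Delta$ is within a constant factor of the best available from error-free lists.

### 3.3. The number of lists required

Call a design *$\alpha$-sufficient* if some estimator returns $h^\dagger$ with probability at least $1-\alpha$, for all $h^\dagger\in\mathcal H_{[n]}$ and all $q^\dagger\le\bar q$.

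**Proposition 4** (Optimal sample size). *There is a constant $C$, depending only on $\bar q$, such that the following hold for $2\le m\le n$ and $0<\alpha\le1/4$.*

1. *A design of $N$ complete lists is $\alpha$-sufficient if $N\ge CB_n\log(1/\alpha)$. It is not if $N<\frac15B_n\log(1/\alpha)$.*
2. *Consider designs in which each group has at most $m$ actors and each pair occurs in at least $N_0$ lists. All are $\alpha$-sufficient if $N_0\ge CB_m\log(n/\alpha)$. If $n\ge2m$ and $N_0<\frac15B_m\log(n/\alpha)$ then at least one is not.*

*Both lower bounds hold at every known dispersion. Under either sufficient condition, the posterior satisfies $\mathbb E\,\pi(h\ne h^\dagger|\mathbf y_{1:N})\le\alpha/\sqrt{W\pi(h^\dagger)}$.*

Proof: see Appendix E.

Since $B_m$ is of order $2^m/\sqrt m$, long lists can be exponentially less useful than short ones for exact recovery. The other actors in a long list may hold an incomparable pair in the same order in almost every linear extension.

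## 4. Conclusion and Future Work

A design which identifies a partial order from error-free lists also identifies it under Mallows noise of unknown dispersion. With an upper bound on the noise, the worst-case number of lists required changes by only a constant factor.

We have not optimised $c$, and its value is too small to guide a small study. The estimator in Proposition 3 compares all pairs of orders and is not intended for computation. The posterior has the same exponent, with an extra factor depending on the prior. It would be useful to find the best power of $\kappa$ in (3), and to decide whether a similar inequality holds for queue-jumping noise, which we have not treated.

## Appendix A. Properties of the Mallows Model

Let $q\le\bar q$ and $(q)_m=\prod_{i=1}^m(1-q^i)$. Then $\kappa\le(q)_m\le1$, $\kappa\le1-q$ and $\Psi_m=(q)_m/(1-q)^m$. The Gaussian coefficient satisfies
$$\binom mk_q=\frac{\Psi_m}{\Psi_k\Psi_{m-k}}\le\frac1\kappa .$$
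It is the sum of $q^s$ over all interleavings of two lists of lengths $k$ and $m-k$, where $s$ counts pairs in which an entry of the second list precedes an entry of the first.

We use block events, as in Liu and Moitra (2018). If $S_1,\dots,S_r$ partition $m$ actors, summing over the orders within blocks gives
$$M_q(y\text{ lists }S_1,\text{ then }S_2,\dots,\text{ then }S_r\mid l)=q^s\prod_i\Psi_{|S_i|}\big/\Psi_m.\tag{A.1}$$
Here $s$ counts pairs from different blocks which $l$ orders contrary to the blocks. In particular, for $r\in\{1,2\}$ and $k+r\le m$,
$$M_q\big(\{y_1,\dots,y_k\}=\{l_1,\dots,l_k\},\ y_{k+1:k+r}=l_{k+1:k+r}\mid l\big)=(1-q)^r\frac{(q)_k(q)_{m-k-r}}{(q)_m}\ge\kappa^{r+1}.\tag{A.2}$$

**Claim 1.** *Let $y\sim P_{h,q}$ and condition on an event $y_{1:k}=x$ of positive probability. Let $D$ be the set of actors in $x$ and $R=D^c$. The rest of $y$ has law $\sum_\sigma\nu(\sigma)M_q(\cdot|\sigma)$ for a distribution $\nu$ on $\mathcal L[h[R]]$. If $D$ is an upper set of $h$ then*
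$$\kappa U_{h[R]}\le\nu\le\kappa^{-1}U_{h[R]}.$$

*Proof.* For $y=(x,z)$ we have $d(l,y)=d(l[D],x)+d(l[R],z)+s(l)$, where $s(l)$ counts pairs in which a member of $R$ precedes a member of $D$ in $l$. This gives the first statement, with
$$\nu(\sigma)\propto\sum_{\tau\in\mathcal L[h[D]]}q^{d(\tau,x)}\sum_{\substack{l\in\mathcal L[h]\\ l[D]=\tau,\ l[R]=\sigma}}q^{s(l)}.$$
The inner sum is at most $\binom nk_q\le1/\kappa$. If $D$ is an upper set it includes $l=(\tau,\sigma)$, so it is at least one. All ratios $\nu(\sigma)/\nu(\sigma')$ then lie in $[\kappa,1/\kappa]$. ∎

The next claim recovers the first entry of the central ranking from the positions of actors in the noisy list. Zagier (1992) implies that some linear functional of the noisy law does this. We need one which is explicit and can be truncated. For lists of $m$ actors let
$$f_j(q)=(-1)^jq^{j(j+1)/2}\binom{m-1}{j}_q,\qquad 0\le j<m.$$
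Terms with $j\ge m$ are read as zero. The $q$-binomial theorem gives $\sum_j|f_j(q)|z^j=\prod_{i=1}^{m-1}(1+q^iz)$, and hence
$$\sum_j|f_j(q)|\le\kappa^{-1},\qquad\sum_j2^j|f_j(q)|\le\kappa^{-2},\qquad\frac{d}{dq}\sum_j|f_j(q)|\le\frac{\kappa^{-1}}{(1-q)^2}\le\kappa^{-3}.\tag{A.3}$$
Each $|f_j|$ is a polynomial with non-negative coefficients, so is non-decreasing in $q$.

Fix the even integer $w=2\lceil4/\kappa\rceil$. It satisfies
$$w\le10/\kappa,\qquad \bar q^{\,w}\le e^{-w\kappa}\le1/2,\qquad 2^{-w}\le\kappa^5/8.\tag{A.4}$$

**Claim 2.** *For any list $l$ and actor $b$, let $t_j=M_q(y_{j+1}=b\mid l)$. Then*
$$\sum_jf_j(q)t_j=(q)_{m-1}\mathbf 1_{l_1=b}.$$
*If $l_1\ne b$ then also $\sum_{j<w}f_j(q)t_j\le0$.*

*Proof.* The case $q=0$ is immediate, so take $q>0$. Label the actors other than $b$ as $1,\dots,m-1$ in their order in $l$, and suppose $r$ of them precede $b$. Let $S$ be a set of $j$ of these actors. For the blocks $S$, $\{b\}$ and the remainder, the exponent in (A.1) is
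$$s=\sum_{v\in S}v-\frac{j(j+1)}2+|\{v\in S:v>r\}|+r-|\{v\in S:v\le r\}|.$$
The probability of this block event, multiplied by $f_j(q)$, is $(-1)^jq^{s+j(j+1)/2}/\psi_m$. Summing over all $S$,
$$\sum_jf_j(q)t_j=\frac{q^r}{\psi_m}\prod_{v=1}^r(1-q^{v-1})\prod_{v=r+1}^{m-1}(1-q^{v+1}).$$
If $r\ge1$ the factor with $v=1$ vanishes. If $r=0$ the expression equals $(q)_{m-1}$.

An adjacent swap changes $d$ by one, so $qt_{j+1}\le t_j$. Also $|f_{j+1}|\le|f_j|\,q^{j+1}/(1-q^{j+1})$. For $j\ge w$ it follows from (A.4) that
$$|f_{j+1}|t_{j+1}\le\frac{q^j}{1-q^{j+1}}|f_j|t_j\le|f_j|t_j.$$
The terms with $j\ge w$ alternate in sign, do not increase in size, and begin with a non-negative term. Their sum is non-negative, which gives the second statement. ∎

## Appendix B. Proof of Proposition 1

We first treat dispersions which are close together. We show that the conditional laws of the next $w$ entries differ wherever a list could follow $h$ and violate $h'$, and then add these differences along the list. The general case is reduced to this one in B.2. We may take all intervals to be closed.

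The addition uses a discrete form of the Hellinger process of Kabanov et al. (1986).

**Claim 3.** *Let $P,P'$ be laws on lists and divide the positions into consecutive blocks. Let $a_i(y)$ be the squared Hellinger distance between the conditional laws of block $i$ given the earlier entries. Set $a_i=1$ if those entries have probability zero under either law. Then*
$$\mathbb E_P\min\Big(1,\sum_ia_i\Big)\le4\,d_H^2(P,P').$$

*Proof.* Let $S=\sum_ia_i$. On $\{PP'>0\}$ put $Q=\sqrt{PP'}/\prod_i(1-a_i)$. This is a product of conditional probability mass functions, so $\sum Q\le1$. Since $Q\ge(1+S)\sqrt{PP'}$, we get $\sum S\sqrt{PP'}\le d_H^2(P,P')$. Now multiply
$$P\le2\sqrt{PP'}+(\sqrt P-\sqrt{P'})^2$$
by $\min(1,S)$ and sum. ∎

### B.1. Nearby dispersions

Let $J\subseteq[0,\bar q]$ have length at most $3\eta$, and let $P\in\mathcal M(h,J)$ and $P'\in\mathcal M(h',J)$. We show that
$$d_H^2(P,P')\ge2^{-12}\kappa^{11}\delta(h,h').\tag{B.1}$$

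For $0\le k<n$, let $R$ be the set of actors not in $y_{1:k}$, and let
$$A=\max(h[R])\setminus\max(h'[R]).$$
Let $F_k$ be the event that $R^c$ is an upper set of $h$ and $y_{k+1}\in A$. Put $u_k=P(F_k|y_{1:k})$. Let $a_k$ be the conditional squared Hellinger distance for the next $w$ entries, or for all remaining entries if there are fewer, with the convention of Claim 3.

*Step 1: a local bound.* We show that, $P$-almost surely,
$$u_k\le40\kappa^{-8}a_k.\tag{B.2}$$
We may assume that $R^c$ is an upper set of $h$, that $A\ne\emptyset$, and that $y_{1:k}$ has positive probability under both laws. Otherwise (B.2) is trivial.

Put $\lambda=U_{h[R]}(l_1\in A)>0$. Let $p_j(q)$ and $p'_j(q)$ be the probabilities of $y_{k+1+j}\in A$ given $y_{1:k}$, under $P_{h,q}$ and $P_{h',q}$ respectively. We only need these for values of $q$ at which the conditioning is defined.

Moving a maximal element from position $t$ to the front is an injection on linear extensions. Thus $U_{h[R]}(l_t\in A)\le\lambda$ for every $t$. The probabilities $M_q(y_j=l_t|l)$ do not depend on $l$ and sum to one over $t$. Claim 1 therefore gives
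$$p_j(q)\le\lambda/\kappa\quad\text{for all }j.\tag{B.3}$$

Claims 1 and 2, with $m=|R|$, give $\sum_jf_j(q)p_j(q)\ge\kappa^2\lambda$. By (A.3), (A.4) and (B.3), the terms with $j\ge w$ contribute at most $2^{-w}\kappa^{-3}\lambda\le\kappa^2\lambda/8$. No extension of $h'[R]$ begins with a member of $A$, so the second part of Claim 2 applies under $h'$. Hence
$$\sum_{j<w}f_j(q)p_j(q)\ge\tfrac78\kappa^2\lambda,\qquad\sum_{j<w}f_j(q)p'_j(q)\le0.$$

To remove the dependence of the coefficients on $q$, let $g_j=\min_{q\in J}f_j(q)$. By (A.3) and the monotonicity of $|f_j|$,
$$\sum_j|g_j|\le\kappa^{-1},\qquad\sum_j\big(f_j(q)-g_j\big)\le3\eta\kappa^{-3}=\tfrac38\kappa^3\quad(q\in J).$$
Using (B.3) again,
$$\sum_{j<w}g_jp_j(q)\ge\tfrac12\kappa^2\lambda,\qquad\sum_{j<w}g_jp'_j(q)\le0.$$
The conditional probabilities $p_j,p'_j$ under $P,P'$ are averages of $p_j(q),p'_j(q)$ over $q\in J$. They satisfy the same two inequalities, and $p_j$ satisfies (B.3).

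Some $j<w$ therefore has $t=|p_j-p'_j|\ge\kappa^3\lambda/2$. For this $j$ we have $p_j+p'_j\le2\lambda/\kappa+t\le5\kappa^{-4}t$, and so
$$a_k\ge\tfrac12\Big(\sqrt{p_j}-\sqrt{p'_j}\Big)^2\ge\frac{t^2}{4(p_j+p'_j)}\ge\frac{\kappa^7\lambda}{40}.$$
Since $u_k=p_0\le\lambda/\kappa$, this proves (B.2).

*Step 2: summing along the list.* We use the stopping argument of Lenglart (1977). Let $\tau$ be the first $k$ with $u_0+\dots+u_k>1$. The event $\{k<\tau\}$ is determined by $y_{1:k}$, so
$$P\Big(\bigcup_kF_k\Big)\le P(\tau<\infty)+\mathbb E_P\sum_{k<\tau}u_k\le2\,\mathbb E_P\min\Big(1,\sum_ku_k\Big).$$
Split the indices $k$ into residue classes modulo $w$. Within a class the windows defining $a_k$ are disjoint consecutive blocks, so Claim 3 applies. With (B.2) and the subadditivity of $\min(1,\cdot)$, we obtain
$$P\Big(\bigcup_kF_k\Big)\le2\cdot40\kappa^{-8}\cdot w\cdot4\,d_H^2(P,P')\le2^{12}\kappa^{-9}d_H^2(P,P').$$

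Suppose the noise-free list $l\in\mathcal L[h]$ is not in $\mathcal L[h']$. Then some entry $l_{k+1}$ is followed later by an actor above it in $h'$. For this $k$, the event in (A.2) with $r=1$ implies $F_k$. Thus
$$P\Big(\bigcup_kF_k\Big)\ge\kappa^2\,U_h(l\notin\mathcal L[h']).$$
Combining the last two displays, exchanging the roles of $h$ and $h'$, and using (1) gives (B.1).

### B.2. Separated dispersions

A linear extension has a *bump* at $i$ if $l_i\succ_hl_{i+1}$. Let $\gamma(h)$ be the $U_h$-probability of at least one bump. If $h$ has a relation then $\gamma(h)>0$. To see this, take a comparable pair at minimal distance in some extension, and move the lower actor to just after the higher one.

**Claim 4.** *Let $q_1\le\bar q$ and $P\in\mathcal M(h,[0,q_1])$.*

1. *$\mathrm{TV}(P,U_h)\le2\gamma(h)/\kappa$.*
2. *If $q_1<q_2\le1$ and $P'\in\mathcal M(h',[q_2,1])$ for any $h'$, then*
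$$d_H^2(P,P')\ge(q_2-q_1)^2\kappa^3\gamma(h)/64.$$

*Proof.* (1) By convexity we may take $P=P_{h,q}$. Since $\sum_lM_q(y|l)=1$, we have $P(y)\le1/|\mathcal L[h]|$ for all $y$. Hence $\mathrm{TV}(P,U_h)=P(y\notin\mathcal L[h])$.

Generate $y$ from $l\sim U_h$ by the sequential construction of Fligner and Verducci (1986). For $k=1,\dots,n-1$, move the entry in position $k+G_k$ to position $k$ by $G_k$ adjacent swaps. The $G_k$ are independent of each other and of $l$, with $\Pr(G_k=g)\propto q^g$ on $0\le g\le n-k$. Since $\Pr(G_k\ge g)\le q^g$, the expected number of swaps at positions $(i,i+1)$ is at most $q/(1-q)$.

Given all the $G_k$, each intermediate list is a fixed rearrangement of the positions of $l$. It therefore takes any given value with probability at most $1/|\mathcal L[h]|$.

Suppose $l$ has no bump and $y\notin\mathcal L[h]$. Consider the first swap which leaves the set of extensions without bumps, and say it is at $(i,i+1)$. It exchanges incomparable actors. Its result therefore lies in the set $\mathcal B_i$ of extensions whose bumps form a non-empty subset of $\{i-1,i+1\}$. No list is in more than two of the $\mathcal B_i$, so
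$$P(y\notin\mathcal L[h])\le\gamma(h)+\frac q{1-q}\sum_iU_h(\mathcal B_i)\le\frac{1+q}{1-q}\gamma(h)\le\frac{2\gamma(h)}\kappa.$$

(2) By (A.2) with $r=2$, two neighbours in $y$ are comparable in $h$ with $P$-probability at least $\kappa^3\gamma(h)$. We can therefore fix a parity such that the event $E$, that $y_i$ and $y_{i+1}$ are comparable for some $i$ of this parity, has $P(E)\ge\kappa^3\gamma(h)/2$.

Split $E$ into $E^+$ and $E^-$ according as the first such pair agrees or disagrees with $h$. Swapping that pair is a bijection from $E^+$ to $E^-$. It increases the distance to each $l\in\mathcal L[h]$ by one, and the distance to any list by at most one. Hence
$$P(E^-)\le q_1P(E^+),\qquad P'(E^-)\ge q_2P'(E^+),\qquad P(E^+)\ge\kappa^3\gamma(h)/4.$$

Let $v=(\sqrt{P(E^+)},\sqrt{P(E^-)})$ and define $v'$ likewise from $P'$. The linear functional $\phi(x)=\sqrt{q_2}\,x_1-x_2$ has norm at most $\sqrt2$. It satisfies $\phi(v')\le0$ and $\phi(v)\ge(q_2-q_1)v_1/2$. Therefore
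$$2d_H^2(P,P')\ge\|v-v'\|^2\ge(q_2-q_1)^2P(E^+)/8,$$
and the bound follows. ∎

Now take $P,P',J,J'$ as in Proposition 1. If the gap between $J$ and $J'$ is at most $\eta$, both lie in an interval of length at most $3\eta$, and (B.1) applies.

Otherwise we may assume $\max J+\eta\le\min J'$. Claim 4(2) gives $\gamma(h)\le2^{12}\kappa^{-15}d_H^2(P,P')$. Choose $q'\in J'$ and put $P''=P_{h,q'}$. Applying Claim 4(1) to both $P$ and $P''$,
$$d_H^2(P,P'')\le4\gamma(h)/\kappa\le2^{14}\kappa^{-16}d_H^2(P,P').$$
Inequality (B.1) applies to $P''$ and $P'$. By the triangle inequality,
$$2^{-12}\kappa^{11}\delta(h,h')\le2d_H^2(P'',P)+2d_H^2(P,P')\le2^{16}\kappa^{-16}d_H^2(P,P').$$
Thus $d_H^2(P,P')\ge2^{-28}\kappa^{27}\delta(h,h')\ge c\,\delta(h,h')$.

### B.3. An upper bound for the constant

Let $h$ consist of two unrelated chains of $k$ actors each. Form $h'$ by placing the top of the first chain above the bottom of the second. This removes exactly one extension $l_0$, which lists the whole second chain first. So $\delta(h,h')=\epsilon$, where $\epsilon=1/B_{2k}$.

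Take $q=\bar q$ and let $g(y)=\Pr(l=l_0|y)$ under $h$. This has mean $\epsilon$, and $P_{h',q}/P_{h,q}=(1-g)/(1-\epsilon)$. The triangle inequality for $d$ gives
$$g\le\Big(\sum_{l\in\mathcal L[h]}q^{d(l,l_0)}\Big)^{-1}=\binom{2k}k_q^{-1}.$$
Since $d_H^2$ is at most half the chi-squared divergence,
$$\frac{d_H^2(P_{h,q},P_{h',q})}{\delta(h,h')}\le\frac{\mathbb E g^2}{2\epsilon(1-\epsilon)^2}\le\frac1{2(1-\epsilon)^2}\binom{2k}k_q^{-1}\longrightarrow\frac\kappa2$$
as $k\to\infty$. This completes the proof of Proposition 1. ∎

## Appendix C. Proof of Proposition 2

We bound the numerator and denominator of the Bayes factor separately, following Schwartz (1965), and use a square-root supermartingale as in Walker (2004). Extra care is needed because groups are observed at unequal rates, and because every $P_{h,q}$ approaches the law of the empty order as $q\to1$.

Fix any $\bar q\in(q^\dagger,1)$. For $\mathcal A\subseteq\mathcal O$, let $N_{\mathcal A}$ count the lists on groups in $\mathcal A$ among the first $N$. Let $\mathcal O_1$ be the set of groups on which $h^\dagger$ has a relation. Write $p_o=P_{h^\dagger[o],q^\dagger}$. Let $R_o(h,q)$ be the likelihood ratio of $P_{h[o],q}$ to $p_o$ for the $N_o$ lists on $o$. We use two facts.

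**(a)** Let $Q\subseteq[0,1]$ be compact, with $P_{h[o],q}\ne p_o$ for all $q\in Q$. Then there is $\beta>0$ such that, almost surely, $\sup_{q\in Q}R_o(h,q)\le e^{-\beta N_o}$ for all large $N$.

Indeed, if $\hat p$ is the empirical law of the lists on $o$, then
$$N_o^{-1}\log R_o(h,q)=\mathrm{KL}(\hat p\,\|\,p_o)-\mathrm{KL}(\hat p\,\|\,P_{h[o],q}).$$
The first term tends to zero by the strong law. By compactness and Pinsker's inequality, the second divergence is eventually bounded away from zero uniformly on $Q$.

**(b)** For each $\varepsilon>0$ there is a neighbourhood $V$ of $q^\dagger$ on which $R_o(h^\dagger,q)\ge e^{-\varepsilon N_o}$ for all $o$ and $N$. This follows from continuity in $q$ on a finite sample space. If $o\notin\mathcal O_1$ then $R_o(h^\dagger,q)=1$ for all $q$.

Neighbourhoods are taken relatively open in $[0,1]$. Define
$$Z_{\mathcal A}(V)=\int_V\prod_{o\in\mathcal A}R_o(h^\dagger,q)\,\pi_q(dq),\qquad Z_{\mathcal A}=Z_{\mathcal A}([0,1)).$$
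For each neighbourhood $V$ of $q^\dagger$, almost surely,
$$\frac{Z_{\mathcal A}(V)}{Z_{\mathcal A}}\longrightarrow\begin{cases}1&\text{if }\mathcal A\cap\mathcal O_1\ne\emptyset,\\ \pi_q(V)>0&\text{otherwise.}\end{cases}\tag{C.1}$$
The second case is immediate. In the first, Claim 4(2) shows that $P_{h^\dagger[o],q}\ne p_o$ for $o\in\mathcal O_1$ and $q\ne q^\dagger$. Then (a) gives $Z_{\mathcal A}(V^c)\le e^{-\beta N_{\mathcal A\cap\mathcal O_1}}$ eventually, for some $\beta>0$. By (b), $Z_{\mathcal A}$ is at least a positive constant times $e^{-\beta N_{\mathcal A\cap\mathcal O_1}/2}$. This proves (C.1).

Now fix $h\notin\mathcal E$. Let $\mathcal D=\{o\in\mathcal O:h[o]\ne h^\dagger[o]\}$ and $\mathcal A=\mathcal O\setminus\mathcal D$. The Bayes factor of $h$ to $h^\dagger$ is $(X_N+Y_N)/Z_{\mathcal O}$, where
$$X_N=\int_{[0,\bar q]}\prod_oR_o(h,q)\,\pi_q(dq),\qquad Y_N=\int_{(\bar q,1)}\prod_oR_o(h,q)\,\pi_q(dq).$$

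By Proposition 1, (a) applies with $Q=[0,\bar q]$ to each $o\in\mathcal D$. So $X_N\le e^{-\beta N_{\mathcal D}}Z_{\mathcal A}$ eventually, for some $\beta>0$. By (b), $Z_{\mathcal O}\ge e^{-\beta N_{\mathcal D}/2}Z_{\mathcal A}(V)$ for a suitable $V$. Hence $X_N/Z_{\mathcal O}\to0$ by (C.1).

When $Y_{N-1}>0$, the ratio $Y_N/Y_{N-1}$ is $P'/p_{o_N}$ evaluated at the $N$-th list. Here $P'\in\mathcal M(h[o_N],[\bar q,1])$ is determined by the earlier lists. Thus $Y_N$ is a non-negative supermartingale, and
$$\mathbb E\big(\sqrt{Y_N}\mid\mathbf y_{1:N-1}\big)=\sqrt{Y_{N-1}}\,\big(1-d_H^2(p_{o_N},P')\big).$$
There are two cases.

1. Suppose $\mathcal O_1\ne\emptyset$. By Claim 4(2), there is $\beta'>0$ with $d_H^2(p_{o_N},P')\ge\beta'$ whenever $o_N\in\mathcal O_1$. Then $e^{\beta'N_{\mathcal O_1}}\sqrt{Y_N}$ is a non-negative supermartingale, so $Y_N=O(e^{-2\beta'N_{\mathcal O_1}})$ almost surely. By (b), $Z_{\mathcal O}$ is at least a positive constant times $e^{-\beta'N_{\mathcal O_1}}$. Hence $Y_N/Z_{\mathcal O}\to0$.

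2. Suppose $\mathcal O_1=\emptyset$. Then $Z_{\mathcal O}=1$, and the Bayes factor converges to $\lim Y_N$. By Fatou's lemma this limit has mean at most $\pi_q((\bar q,1))$. The Bayes factor does not depend on $\bar q$, so letting $\bar q\uparrow1$ shows that its limit is zero almost surely.

Every $h\notin\mathcal E$ therefore has vanishing posterior mass. Orders in $\mathcal E$ share one likelihood, so their posterior masses are proportional to their prior masses. If every pair lies in some group then $\mathcal E=\{h^\dagger\}$. The statement about $q$ follows from (C.1) with $\mathcal A=\mathcal O$. ∎

## Appendix D. Proof of Proposition 3

We use the method of testing between convex sets of Le Cam (1973) and Birgé (1983). For a distribution $\omega$ on $[0,\bar q]$, let
$$m_{h,\omega}=\int\bigotimes_{i=1}^NP_{h[o_i],q}\ \omega(dq).$$
We first show that, for all $\omega$ and $\omega'$,
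$$\sum_{\mathbf y}\sqrt{m_{h,\omega}(\mathbf y)\,m_{h',\omega'}(\mathbf y)}\le\Lambda e^{-c\Delta(h,h')}.\tag{D.1}$$

Suppose $\omega,\omega'$ are carried by intervals $J,J'$ of length at most $\eta$. Given the earlier lists, the two laws of list $i$ lie in $\mathcal M(h[o_i],J)$ and $\mathcal M(h'[o_i],J')$. Sum out the lists from last to first and apply Proposition 1 at each step. The sum in (D.1) is then at most
$$\prod_i\big(1-c\,\delta(h[o_i],h'[o_i])\big)\le e^{-c\Delta(h,h')}.$$
In general, partition $[0,\bar q]$ into at most $\Lambda$ such intervals. Subadditivity of the square root multiplies this bound by at most $\sum_{J,J'}\sqrt{\omega(J)\omega'(J')}\le\Lambda$. This proves (D.1).

*Part 1.* Let $P^\dagger$ be the true law of the data. For $q\ge q^\dagger$ we have $\psi_i(q^\dagger)/\psi_i(q)\ge(1-q)/(1-q^\dagger)$. By (2), $m_{h^\dagger,\pi_q}\ge WP^\dagger$ pointwise. Since $\min(1,x)\le\sqrt x$,
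$$\pi(h|\mathbf y)\le\sqrt{\frac{\pi(h)\,m_{h,\pi_q}(\mathbf y)}{W\pi(h^\dagger)\,P^\dagger(\mathbf y)}}.$$
Take expectations under $P^\dagger$ and use (D.1).

*Part 2.* For fixed $h$, the laws $m_{h,\omega}$ form a compact convex set in finite dimension. By the minimax theorem, there is a randomised test of $h$ against $h'$ whose two worst-case error probabilities sum to
$$\max_{\omega,\omega'}\sum_{\mathbf y}\min(m_{h,\omega},m_{h',\omega'})\le\Lambda e^{-c\Delta(h,h')},$$
where the inequality is from (D.1). Run one such test for each unordered pair of orders. Let $\hat h$ be the order which wins all its tests, or an arbitrary order if none does. An error requires $h^\dagger$ to lose a test, so the union bound gives the result.

*Part 3.* Let $P_i,P'_i$ be the two laws of list $i$. The errors of any test sum to at least
$$\sum_{\mathbf y}\min\Big(\prod_iP_i,\prod_iP'_i\Big)\ge\prod_i\big(1-\mathrm{TV}(P_i,P'_i)\big).$$
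Applying a common kernel cannot increase total variation, so $\mathrm{TV}(P_i,P'_i)\le\delta(h[o_i],h'[o_i])$. ∎

## Appendix E. Proof of Proposition 4

Let $g$ be an order on $m$ actors, and let $a\ne b$ with $(a,b)\notin g$. The upper set $D=\{b\}\cup\{x:x\succ_gb\}$ does not contain $a$. Every extension of $g$ interleaves an extension of $g[D]$ with one of $g[D^c]$, and those which list $D$ first put $b$ before $a$. Hence
$$U_g(b\text{ before }a)\ge\frac{|\mathcal L[g[D]]|\;|\mathcal L[g[D^c]]|}{|\mathcal L[g]|}\ge\frac1{B_m}.\tag{E.1}$$
In particular, $\delta(g,g')\ge1/B_m$ whenever $g\ne g'$.

**Claim 5.** *For orders $g,g'$ on $m$ actors, $\delta(g,g')\ge|g\triangle g'|/(4B_m)$.*

*Proof.* By symmetry assume $r=|g'\setminus g|\ge|g\triangle g'|/2$. Note that $r\le\binom m2\le B_m$. If the orders have no common extension then $\delta=1$ and we are done.

Otherwise the transitive closure $g''$ of $g\cup g'$ is a partial order, with $\mathcal L[g'']=\mathcal L[g]\cap\mathcal L[g']$. Any order strictly containing $g$ has a cover relation outside $g$, and deleting a cover relation leaves a partial order. So $g''$ can be reached from $g$ through partial orders by adding one pair at a time, in at least $r$ steps. By (E.1), each step removes at least a fraction $1/B_m$ of the extensions. Thus
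$$U_g(l\notin\mathcal L[g'])\ge1-(1-1/B_m)^r\ge\frac r{2B_m}.\qquad∎$$

**Claim 6.** *For $u\ge1$ let $t(u)=\lceil\log_{3/2}(4u)\rceil$. For any $h\in\mathcal H_{[n]}$, at most $2^{4t(u)^2}$ orders $h'$ satisfy $\delta(h,h')\le u/B_n$.*

*Proof.* Write $t=t(u)$. If $t\ge n$, use $|\mathcal H_{[n]}|\le2^{n^2}$. Suppose $t<n$. Since $B_j\ge\frac32B_{j-1}$ for $j\ge2$, we have $uB_{n-t}/B_n\le1/4$. In particular $u/B_n\le1/4$.

Let $\delta(h,h')\le u/B_n$ and $(a,b)\in h\triangle h'$. Let $g$ be whichever of $h,h'$ lacks this pair, so that $U_g(b\text{ before }a)\le u/B_n$. With $D$ as above, $b$ is the last member of $D$ in every extension of $g$. If $b$ is not in the last $t$ places, then all of $D$ is in the first $n-t$. By the first inequality in (E.1), this has $U_g$-probability at most
$$B_{n-t}\,\frac{|\mathcal L[g[D]]|\;|\mathcal L[g[D^c]]|}{|\mathcal L[g]|}\le\frac{uB_{n-t}}{B_n}\le\frac14.$$

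Since $\mathrm{TV}(U_g,U_h)\le1/4$, actor $b$ is in the last $t$ places with $U_h$-probability at least $1/2$. At most $2t$ actors can have this property. Reversing the orders and lists shows in the same way that $a$ is one of at most $2t$ actors determined by $h$ and $t$. So $h\triangle h'$ is contained in a fixed set of at most $4t^2$ pairs. ∎

*Upper bounds.* Let $\Sigma=\sum_{h\ne h^\dagger}e^{-c\Delta(h,h^\dagger)}$. By Proposition 3, both sufficiency and the posterior bound follow if $\Lambda\Sigma\le\alpha$ for every $h^\dagger$.

For complete lists put $s=cN/B_n$, and group the orders $h\ne h^\dagger$ by $k=\lfloor B_n\delta(h,h^\dagger)\rfloor\ge1$. When $s\ge1$, Claim 6 gives
$$\Sigma\le e^{-s}\sum_{k\ge1}2^{4t(k+1)^2}e^{-(k-1)}.$$
The series converges to an absolute constant, since $t(k+1)=O(\log(2k))$.

For the designs in part 2 put $s=cN_0/(4B_m)$. Claim 5 gives $c\Delta(h,h^\dagger)\ge s\,|h\triangle h^\dagger|$. When $n^2e^{-s}\le1$,
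$$\Sigma\le(1+e^{-s})^{n^2}-1\le2n^2e^{-s}.$$
In both cases $\Lambda\Sigma\le\alpha$ once $C$ is large enough in terms of $\bar q$.

*Lower bounds.* Take two unrelated chains $C_1$ and $C_2$, of sizes $\lceil m/2\rceil$ and $\lfloor m/2\rfloor-1$, and let $a$ be the top of $C_1$. Make the other $r=n-m+1$ actors $b_1,\dots,b_r$ mutually incomparable and place them below all of $C_2$. For $S\subseteq[r]$, form $h_S$ by adding $a\succ b_j$ for each $j\in S$. This is a partial order because $a$ is maximal and each $b_j$ is minimal.

Observe $N_0$ lists on each group $C_1\cup C_2\cup\{b_j\}$ and on each pair $\{b_i,b_j\}$. Every pair of actors then occurs at least $N_0$ times. The lists on $\{b_i,b_j\}$ carry no information about $S$. The lists on the $j$-th group depend only on whether $j\in S$, and the two possible suborders have $\delta=1/B_m$.

Let $S$ be uniform and let the dispersion be known. Estimating $S$ amounts to solving $r$ independent testing problems. By Proposition 3(3), each has Bayes error at least $\beta=\frac12\,4^{-N_0/B_m}$. No estimator therefore has average success probability above $(1-\beta)^r$. Success with probability $1-\alpha$ requires $r\beta\le-\log(1-\alpha)\le4\alpha/3$, that is,
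$$N_0\ge\frac{B_m}{\log4}\,\log\frac{3r}{8\alpha}.$$

When $m=n$ we have $r=1$, and the design consists of $N_0$ complete lists. The right side is then at least $\frac15B_n\log(1/\alpha)$ for $\alpha\le1/4$. When $n\ge2m$ we have $r>n/2$ and $n/\alpha\ge16$, and the right side is at least $\frac15B_m\log(n/\alpha)$. ∎
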